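# Sharp Thresholds for Simultaneous Feature Selection and Outlier Detection under Arbitrary Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust oracle estimator is the least squares fit that knows both the active features and the outlying cases of a regression. We ask how far from the true hyperplane the outliers must lie for this fit to be recoverable when their predictors are unrestricted. The model has $n$ cases, at least $h$ of them clean and Gaussian with unit error variance, and at most $s$ active features out of $p$. We assume $s\log(ep/s)=o(n)$ and allow any fixed contamination fraction below one half. Sparse least trimmed squares can fail at every distance. If the active features are strong enough to be selected, the sharp threshold is $\sqrt{2\log n}$ for outliers that do not depend on the clean errors, and $\sqrt{2\log n}+s/\sqrt h$ for adaptive outliers. With no condition on the signal and $p/s\to\infty$, the sharp threshold for identifying adaptive outliers is $\sqrt{2\log n}+s\log(p/s)/\sqrt h$. In ultra-high dimension, this last threshold also holds for non-adaptive outliers. For estimation, any fixed positive distance removes the contamination term from the minimax rate.

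*Key words:* Bad leverage points; Exact recovery; Mean-shift outliers; Sparse regression; Strong oracle property.

## 1 Introduction

In a high-dimensional regression, a contaminated case can be wrong in its predictors as well as in its response. Such a case may lie far from the true hyperplane and very close to another one that fits the clean data almost as well. A large residual then does not ensure that the case can be found.

Insolia et al. (2020) study *simultaneous feature selection and outlier detection* (SFSOD) in a *mean-shift outlier model* (MSOM) that allows both kinds of contamination. Their target is the *robustly strong oracle property*: with probability tending to one, the estimator equals the least squares fit on the active features and the clean cases. Their sufficient condition is a degree of separation that combines the shifts, the coefficients and the contaminated design. It leaves a basic question open. **How large must the outliers be for the robust oracle to be attainable, whatever their leverage?**

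We answer this question with sharp constants. Let $\tau$ be a lower bound on the absolute residuals of the outliers from the true hyperplane, in units of the error standard deviation. The thresholds on $\tau$ are as follows.

| Signal and goal | Non-adaptive outliers | Adaptive outliers |
|---|---|---|
| Selectable features; recover the robust oracle | $\sqrt{2\log n}$ | $\sqrt{2\log n}+\dfrac{s}{\sqrt h}$ |
| Any sparse signal, $p/s\to\infty$; identify the outliers | $\sqrt{2\log n}+\dfrac{s\log(p/s)}{\sqrt h}$, if $\log s=o(\log p)$ | $\sqrt{2\log n}+\dfrac{s\log(p/s)}{\sqrt h}$ |

Above each threshold, a fraction of outliers close to one half can be removed without error. Below it, a single outlier defeats every procedure. The dimension-dependent terms can grow like a power of $n$, although the coefficients are estimated consistently throughout.

Section 2 gives the model and reviews earlier work. Section 3 presents the procedures and their theoretical properties. Section 4 applies the results to the MSOM, and Section 5 discusses their limits. Complete proofs are in the Supplementary Material.

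## 2 Background

Let $P_\beta$ be the law of a case $(x,y)$ with
$$x\sim N(0,\mathrm{Id}_p),\qquad y=x^T\beta+\xi,\qquad \xi\sim N(0,1)\text{ independent of }x .$$
The error variance is known and scaled to one. The sample consists of $n-n_0$ independent *clean* cases from $P_\beta$ and $n_0$ added *outliers*, listed in any order. The number $n_0$ is non-random. We write $M$ for the set of outliers and $G$ for the set of clean cases.

We are given upper bounds $s\ge\|\beta\|_0$ and $k\ge n_0$. Put $h=n-k$ and $d=s\log(ep/s)$. All limits are as $n\to\infty$, and throughout we assume
$$1\le s\le p,\qquad 1\le k\le\epsilon n\ \text{ for a fixed }\epsilon<1/2,\qquad d/n\to0 .\tag{1}$$

The outliers are **$\tau$-separated** if $|y_i-x_i^T\beta|>\tau$ for every $i\in M$. Nothing else is required of their values.

* An **adaptive** contamination is any randomized function of $\beta$ and the clean cases.
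* A contamination is **non-adaptive** if the clean errors are independent of the clean predictors and the outliers taken together.

The MSOM has outliers $y_i=x_i^T\beta+\phi_i+\xi_i$, with $(x_i,\phi_i)$ chosen independently of the errors. It is therefore non-adaptive.

We use two parameter classes. With $\lambda=\sqrt{\log(np)/n}$ and a constant $A>0$, let
$$\mathcal B_0=\{\beta:\|\beta\|_0\le s\},\qquad \mathcal B_A=\{\beta\in\mathcal B_0:|\beta_j|\ge A\lambda\text{ whenever }\beta_j\ne0\}.$$
For $p\ge n$, a signal of order $\lambda$ is needed for feature selection even from clean data (Wainwright 2009). The **robust oracle** $\hat\beta_0$ is the least squares fit that uses the cases in $G$ and the features in the support of $\beta$.

Under squared loss, and without ridge or big-$\mathcal M$ restrictions, the mixed-integer program of Insolia et al. (2020) is the sparse *least trimmed squares* (LTS) problem
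$$\min_{b\in\mathcal B_0}L(b),\qquad L(b)=\text{the sum of the $h$ smallest values of }(y_i-x_i^Tb)^2 .\tag{2}$$

Earlier results on exact recovery restrict the design of the outlying cases. For known $\beta$, outlier detection in the MSOM is support recovery in a Gaussian sequence model, whose sharp boundary is known (Butucea et al. 2018). Nguyen and Tran (2013) recover both supports when only responses are corrupted. Insolia et al. (2021) give oracle properties for a local minimizer of a penalized trimmed criterion. The closest model to ours is that of Berenguer-Rico et al. (2023), where the outlying errors are more extreme than all the clean ones. In that model, Berenguer-Rico and Nielsen (2023) derive asymptotics for LTS that are free of nuisance parameters. They work in fixed dimension, under conditions on the regressors that permit some leverage.

For estimation under unrestricted Huber contamination, the minimax rate is $\sqrt{d/n}+\epsilon$ (Gao 2020). Diakonikolas et al. (2026) improve the contamination term by a logarithmic factor in dense regression with clean predictors. It is also known that remote outliers need not cause bias (Fujisawa and Eguchi 2008). Hammouda et al. (2024, Theorem 3) obtain the clean rate in dense regression, for an uncontaminated design and shifts of order at least $\sqrt{np}$.

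Differences between adaptive and non-adaptive contamination have been studied for mean testing (Canonne et al. 2023) and in general (Blanc and Valiant 2024). Errors proportional to $s/\sqrt n$, up to logarithms, also arise in inference for dense linear functionals (Cai and Guo 2017). To our knowledge, no sharp threshold for outlier identification under unrestricted leverage has been given.

## 3 Proposed methodology

Problem (2) scores each candidate on the cases that the candidate itself retains. A wrong hyperplane that passes through the outliers is rewarded, because it can spend its trimming budget on clean cases. We instead look for any candidate that leaves a gap in the residuals and whose retained cases behave like a clean sample. We then prove that all such candidates retain the same cases.

Searching for a well-behaved subsample is the idea behind resilience and stability (Steinhardt et al. 2018; Diakonikolas and Kane 2023). Those arguments show that two such subsamples give nearby estimates. Here we need the subsamples to be equal.

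### 3.1 Feasibility formulation

Write $\|\cdot\|$ for the Euclidean norm. Let $X_T$ denote the rows of the design in $T$, and $X_{T,U}$ their restriction to the columns in $U$. Call a vector *sparse* if it has at most $2s$ non-zero entries. Set
$$t=\sqrt{2\log n},\qquad \omega=\sqrt s+2\sqrt{\log n},\qquad D=d+\log n,\qquad H(m)=D+m\log(en/m),$$
with $H(0)=D$. The constant $K=K(\epsilon)\ge8$ is fixed in Lemma A.1, and $A_0=K+4K^2$.

For $b\in\mathcal B_0$, let $S$ be its support, $r=y-Xb$ its residuals, and $I=\{i:|r_i|\le t\}$ its retained cases. We call $b$ **admissible** if the following hold for all $T\subseteq I$ and all sparse $v$.

* **(C1)** $|I|\ge h$, and $|r_i|>\tau$ for every $i\notin I$.
* **(C2)** $\|X_Tv\|^2\le KH(|T|)\|v\|^2$. If $|T|\ge(1-2\epsilon)n$, then also $\|X_Tv\|^2\ge n\|v\|^2/K$.
* **(C3)** $\|r_T\|^2\le KH(|T|)$ and $|r_I^TX_Iv|\le\sqrt{KnD}\,\|v\|$.
* **(C4)** $\|x_{i,S}\|\le\omega$ for every $i\in I$.

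For selectable features, let $\hat b$ be the least squares fit on the cases $I$ and the features $S$, and let $\hat r=y-X\hat b$. We use three further constraints.

* **(S1)** $b\in\mathcal B_{A_0}$, $\ \|\hat b-b\|_\infty\le K\lambda$, $\ \|X_I^T\hat r_I\|_\infty\le Kn\lambda$, and $\|\hat r_I\|_\infty\le t$.
* **(S2)** $|x_i^T(\hat b-b)|\le K\sqrt{(\log n)/n}\,\|x_{i,S}\|$ for every $i\notin I$.
* **(S3)** $\|\hat b-b\|\le\omega/(\sqrt h-\omega)$.

For arbitrary signals, we use the following two.

* **(W1)** $\|X_{I,S}^Tr_I\|\le\sqrt{2n}\,\omega$, and $\|X_{I,U}^TX_{I,U}-|I|\,\mathrm{Id}\|_{\rm op}\le K\sqrt{nD}$ whenever $|U|\le2s$.
* **(W2)** For every $i\in I$ and every $V$ with $|V|\le s$,
$$\|x_{i,V}\|\,\|X_{I,V}^Tr_I\|\le(1+n^{-1/4})\sqrt{|I|}\,\big(\sqrt s+\sqrt{d+2\log n}\big)^2 .$$

Each of our three programs finds an admissible $b$ and returns $\hat M=I^c$.

* **Program 0** also imposes (S1) and (S2), and returns $\hat\beta=\hat b$.
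* **Program 1** also imposes (S1) and (S3), and returns $\hat\beta=\hat b$.
* **Program 2** also imposes (W1) and (W2).

### 3.2 Some implementation details

The programs need only the upper bounds $s$ and $k$. They do not need the true numbers of active features and outliers. Their feasible sets are semi-algebraic, so a feasible point can be selected measurably. If there is none, the output is arbitrary. We make no claim of computational efficiency.

When the goal is only to estimate $\beta$, a different rule works with much less separation. Fix $\kappa>0$, and compare two candidates on the cases that both fit to within $\kappa$:
$$\Psi(b,b')=\sum_{i=1}^n\mathbb 1\{|r_i|\le\kappa,\ |r_i'|\le\kappa\}\operatorname{sign}(|r'_i|-|r_i|),$$
where $r'=y-Xb'$. Among the candidates $\mathcal P=\{b\in\mathcal B_0:L(b)\le2n\}$, choose one whose worst defeat is smallest:
$$\tilde\beta\in\operatorname*{arg\,min}_{b\in\mathcal P}\ \max_{b'\in\mathcal P}\Psi(b',b).\tag{3}$$
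This is a tournament in the spirit of Lugosi and Mendelson (2020), with sign scores as in regression depth (Gao 2020). The restriction to cases fitted by both candidates excludes every $\kappa$-separated outlier from every comparison that involves $\beta$.

### 3.3 Theoretical results

We first show that large shifts do not protect trimming. We then give necessary and sufficient conditions for exact recovery, and finally treat estimation.

**Proposition 1 (Trimming under leverage).** *Let $n_0=k=\lfloor\epsilon n\rfloor$ and $p>s$. There is $a=a(\epsilon)>0$ with the following property. Let the first $s$ entries of $\beta$ equal $a$ and the others equal zero. For every sequence $\phi\ge n$, there is an MSOM contamination with all shifts equal to $\phi$ such that, with probability tending to one, every solution $b$ of (2) has $b_p>a/2$.*

Thus (2) selects an inactive feature and is inconsistent, although both integer constraints are tuned correctly. The mechanism is the classical one of maximum bias theory (Martin et al. 1989).

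The example also bears on Proposition 4 in the 2020 preprint of Insolia et al. That result bounds the failure probability through two separate degrees of separation, $\Delta_\beta$ for features and $\Delta_\phi$ for outliers. Here $\Delta_\phi=\phi^2/n\ge n$, and Lemma A.1 gives $\Delta_\beta\ge a^2/K$ with probability tending to one. The stated bound then tends to zero, so it needs an additional restriction on leverage.

Now define
$$\tau_0=\sqrt{2\log n},\qquad \tau_1=\sqrt{2\log n}+\frac s{\sqrt h},\qquad \tau_2=\sqrt{2\log n}+\frac{s\log(p/s)}{\sqrt h}.$$

**Proposition 2 (Necessary separation).** *Fix $\eta\in(0,1)$ and $A>0$, and let $n_0=k$ be known. Consider any one of the following settings.*

1. *$\beta\in\mathcal B_A$, the contamination is non-adaptive, and $\tau\le(1-\eta)\tau_0$.*
2. *$\beta\in\mathcal B_A$, the contamination is adaptive, and $\tau\le(1-\eta)\tau_1$.*
3. *$\beta\in\mathcal B_0$, $p/s\to\infty$, the contamination is adaptive, and $\tau\le(1-\eta)\tau_2$.*
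4. *$\beta\in\mathcal B_0$, $p\to\infty$, $\log s=o(\log p)$, the contamination is non-adaptive, and $\tau\le(1-\eta)\tau_2$.*

*Then $\sup_{\hat M}\inf P(\hat M=M)\to0$. The supremum is over all procedures. The infimum is over $\beta$ and over the $\tau$-separated contaminations of that setting.*

Each construction hides a single outlier. In parts 2 and 3, that case is generated from one coefficient vector. Its predictors then serve as the random seed for drawing a second vector from the posterior given the clean data. The second vector is an equally valid truth, and the draw is arranged to put the case far from it.

The next two results show that all four bounds are sharp.

**Proposition 3 (Robustly strong oracle property).** *Fix $\eta>0$ and $A\ge A_0$. Uniformly over $\beta\in\mathcal B_A$, $n_0\le k$ and $\tau$-separated contaminations,*
$$P(\hat M=M\ \text{ and }\ \hat\beta=\hat\beta_0)\to1$$
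*in each of the following settings.*

1. *Program 0 is used, the contamination is non-adaptive, and $\tau\ge(1+\eta)\tau_0$.*
2. *Program 1 is used, the contamination is adaptive, and $\tau\ge(1+\eta)\tau_1$.*

*In both settings, $\hat\beta$ has the same support and signs as $\beta$ with probability tending to one.*

The threshold $\tau_0$ is needed even when $\beta$ is known, so in part 1 leverage has no first-order cost. Adaptivity dominates the threshold once $s\gg\sqrt{n\log n}$. There is then a wide range of $\tau$ in which the features can be selected given $M$, and the outliers can be found given $\beta$, but SFSOD is impossible.

**Proposition 4 (Outlier detection without feature selection).** *Fix $\eta>0$. Suppose that $p/s\to\infty$ and $\tau\ge(1+\eta)\tau_2$. Then Program 2 satisfies $P(\hat M=M)\to1$, uniformly over $\beta\in\mathcal B_0$, $n_0\le k$ and $\tau$-separated adaptive contaminations.*

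The constant in $\tau_2$ is half of what separate bounds on leverage and noise would suggest. The largest norm of $s$ coordinates of a clean $x_i$ is about $\sqrt{2s\log(p/s)}$. The same holds for the normalized noise correlations $X_G^T\xi/\sqrt{|G|}$. The product of these two maxima is $2s\log(p/s)$. However, a case can hide only if both vectors are large on the same features, and this reduces the product to $s\log(p/s)$. Constraint (W2) records that fact.

**Proposition 5 (Optimal parameter estimation).** *Fix $\kappa>0$ and $\alpha\in(0,1)$. Let $n_\kappa$ be the number of outliers with $|y_i-x_i^T\beta|\le\kappa$. There is $C=C(\epsilon,\kappa,\alpha)$ such that, for all large $n$, all $\beta\in\mathcal B_0$ and all adaptive contaminations, the estimator (3) satisfies*
$$\|\tilde\beta-\beta\|\le C\left(\sqrt{\frac{s\log(ep/s)}n}+\frac{n_\kappa}n\right)$$
*with probability at least $1-\alpha$.*

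For $\kappa$-separated outliers, this is the minimax rate for clean data (Raskutti et al. 2011). It holds for arbitrary leverage and an arbitrarily small fixed $\kappa$.

## 4 Application to the mean-shift model

The proofs of Propositions 3 and 4 need $\tau$-separation only with probability tending to one. In the MSOM with $n_0\ge1$, we have $\max_{i\in M}|\xi_i|\le\sqrt{2\log n_0}+O_P(1)$. Hence, for $\beta\in\mathcal B_{A_0}$, Program 0 with $\tau=(1+\eta/2)\tau_0$ has the robustly strong oracle property whenever
$$\min_{i\in M}|\phi_i|\ge(1+\eta)\big(\sqrt{2\log n}+\sqrt{2\log n_0}\big),$$
whatever the predictors of the outliers are. This is the boundary of the sequence model in which $\beta$ is known (Butucea et al. 2018). In particular, Program 0 succeeds on the example of Proposition 1.

The signal condition matters greatly. Take $\log p\sim n^{1/2}$ and $s\sim n^{1/4}$. Over $\mathcal B_{A_0}$, the threshold is $(1+o(1))\sqrt{2\log n}$, even for adaptive outliers. Over $\mathcal B_0$, it is of order $n^{1/4}$, even for non-adaptive ones. Yet the coefficients used in Proposition 2(4) are smaller than $A_0\lambda$ by only a constant factor.

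The hidden outlier in that construction has Gaussian predictors with a common shift, of size about $\sqrt{\log p}$, on the active features. This is the pattern of predictor contamination used in the simulations of Insolia et al. (2020).

## 5 Final remarks

Under arbitrary leverage, estimation at the clean rate needs only a fixed distance between the outliers and the true hyperplane. Exact identification needs $\tau_0$, $\tau_1$ or $\tau_2$. Which one applies depends on whether the features can be selected and whether the outliers can depend on the clean errors.

The results assume an isotropic Gaussian clean design and a known error variance. The contamination may add cases but may not delete clean ones. Two questions remain open. For non-adaptive outliers, arbitrary signals, and $p/s\to\infty$ with $p$ polynomial in $s$, we have shown only that the required separation lies between $\tau_0$ and $\tau_2$. We also do not know when the thresholds can be attained in polynomial time.

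---

# SUPPLEMENTARY MATERIAL

## Appendix A: Theoretical results

Write $N=|G|$, and let $\xi$ be the vector of clean errors. "With high probability" (w.h.p.) means with probability tending to one, uniformly over $\beta$ and the contamination. Unless stated otherwise, $C$ depends only on $\epsilon$ and may change between occurrences.

By (1), $D=o(n)$, $\omega=o(\sqrt n)$ and $\lambda\to0$. The function $H$ is non-decreasing on $[0,n]$. It satisfies $H(1)\le2D$ and, for large $n$, $H(n)\le2n$. There are at most $e^d$ sets of $s$ features, and every set of at most $2s$ features lies in a union of two of them.

We use three standard facts.

**(F1)** Let $\Gamma$ be an $m\times l$ matrix of independent standard normals, and let $x>0$. Its largest singular value exceeds $\sqrt m+\sqrt l+\sqrt{2x}$ with probability at most $e^{-x}$. For $m\ge l$, its smallest singular value is below $\sqrt m-\sqrt l-\sqrt{2x}$ with probability at most $e^{-x}$ (Davidson and Szarek 2001). A standard normal vector in $\mathbb R^m$ has norm above $\sqrt m+\sqrt{2x}$ with probability at most $e^{-x}$.

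**(F2)** For $N$ independent draws and a class of sets of VC dimension $\mathsf v$, the expected largest deviation of a count from its mean is $O(\sqrt{N\mathsf v})$ (Vershynin 2018, Section 8.3).

We apply this to Boolean combinations of a bounded number of half-spaces, each involving $y$ and at most $2s$ coordinates of $x$. By Sauer's lemma, such half-spaces split $m\ge2s+2$ points in at most $e^{2d}(em/(2s+2))^{2s+2}$ ways. Hence $\mathsf v=O(d)$, and the expected deviation is $O(\sqrt{nd})$.

**(F3)** For independent centered $Y_j$ and $\alpha\in(0,1]$, we have $E|\sum_jY_j|^{1+\alpha}\le2\sum_jE|Y_j|^{1+\alpha}$ (von Bahr and Esseen 1965).

**Lemma A.1 (Feasibility of the truth).** *There is $K=K(\epsilon)\ge8$ such that the following hold w.h.p. for $b=\beta$, with $G$ in place of $I$:*

* *(C2)–(C4), (S3), (W1) and (W2);*
* *(S1), if $\beta\in\mathcal B_{A_0}$;*
* *(S2), if the contamination is non-adaptive.*

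*If the outliers are $\tau$-separated with $\tau\ge t$, then w.h.p. $I=G$ and (C1) holds.*

*Proof.* A standard normal exceeds $t$ in absolute value with probability $o(1/n)$. So $\|\xi\|_\infty\le t$ w.h.p., which gives the last assertion. Also $\|\xi\|^2=N+O_P(\sqrt n)$, which is at most $2n$ w.h.p.

*Upper bounds in (C2) and (C3).* There are at most $(en/m)^m$ sets $T\subseteq G$ of size $m$. Apply (F1) to $X_{T,U}$ and $\xi_T$ with $x=m\log(en/m)+2d+2\log n$. A union bound over $m$, $T$ and $U$ gives the bounds involving $H$. Given $\xi$, the vector $X_{G,U}^T\xi/\|\xi\|$ is standard normal. So (F1) with $x=2d+\log n$ gives the second part of (C3).

*Lower bound in (C2).* Choose $c>0$ with $P(|N(0,1)|\le c)\le(1-2\epsilon)/4$. By (F2), w.h.p. every sparse unit vector $v$ has $|x_i^Tv|\le c$ for at most $(1-2\epsilon)n/2$ clean cases. Thus $\|X_Tv\|^2\ge c^2(1-2\epsilon)n/2$ whenever $|T|\ge(1-2\epsilon)n$.

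*(C4) and (W1).* Fact (F1) with $x=2\log n$ gives (C4) and $\|X_{G,S}^T\xi\|\le\|\xi\|\omega$. With $x=2d+\log n$, it places the singular values of every $X_{G,U}$ in $\sqrt N\pm C\sqrt D$. This gives the rest of (W1).

*(W2).* Condition on $\xi$, and fix $i\in G$ and $V$ with $|V|=s$. The pairs $(x_{ij},X_{G,j}^T\xi/\sqrt N)$, $j\in V$, are independent centered Gaussian vectors with covariance
$$\begin{pmatrix}1&\xi_i/\sqrt N\\ \xi_i/\sqrt N&\|\xi\|^2/N\end{pmatrix}.$$
W.h.p. the largest eigenvalue of this matrix is at most $1+n^{-1/4}$ for every $i$. Apply (F1) in dimension $2s$ with $x=d+2\log n$, and take a union bound over the at most $ne^d$ pairs $(i,V)$. W.h.p. every pair satisfies
$$\|x_{i,V}\|^2+\|X_{G,V}^T\xi\|^2/N\le2(1+n^{-1/4})\big(\sqrt s+\sqrt{d+2\log n}\big)^2 .$$
The left side is at least $2\|x_{i,V}\|\|X_{G,V}^T\xi\|/\sqrt N$, which gives (W2). Smaller sets $V$ follow by inclusion.

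*(S1)–(S3).* Fix $K\ge8$ large enough for the preceding bounds, and condition on a clean design satisfying (C2). Let $\Pi$ be the projection onto the columns of $X_{G,S}$. Then $(\hat b-\beta)_S$ is centered Gaussian with covariance at most $(K/n)\mathrm{Id}$, and $\hat r_G\sim N(0,\mathrm{Id}-\Pi)$. Every column of $X_G$ has squared norm at most $2Kn$. Gaussian tail bounds give, w.h.p.,
$$\|\hat b-\beta\|_\infty\le2\sqrt K\lambda,\qquad \|X_G^T\hat r_G\|_\infty\le2\sqrt{2K}\,n\lambda,\qquad\|\hat r_G\|_\infty\le t .$$
These imply the three inequalities in (S1).

For a non-adaptive contamination, we may also condition on the outliers without changing the law of $\xi$. For $i\in M$, the variable $x_i^T(\hat b-\beta)$ is then centered Gaussian with variance at most $K\|x_{i,S}\|^2/n$. A union bound gives (S2).

Finally, (F1) gives $\|\hat b-\beta\|\le\|\Pi\xi\|/\sigma_{\min}(X_{G,S})\le\omega/(\sqrt h-\omega)$ w.h.p. This is (S3). ∎

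For two admissible vectors $b$ and $b'$, primes mark the objects attached to $b'$. We write
$$\delta=b'-b,\qquad J=I\cap I',\qquad m=|I\,\triangle\,I'| .$$
By (C1), $|J|\ge(1-2\epsilon)n$.

**Lemma A.2 (Approximate agreement).** *Suppose that $\tau-t\to\infty$. For large $n$, any two admissible vectors satisfy $H(m)\le2D$ and $\|\delta\|\le C\sqrt{D/n}$.*

*Proof.* Write a sum over $J$ as a sum over $I$ minus a sum over $I\setminus J$. By (C2) and (C3),
$$|r_J^TX_J\delta|\le\big(\sqrt{KnD}+KH(m)\big)\|\delta\|\le C\sqrt{nH(m)}\,\|\delta\| .$$
The same bound holds for $r'$. Since $X_J\delta=r_J-r'_J$, the lower bound in (C2) yields
$$\|\delta\|^2\le CH(m)/n.\tag{A.1}$$

By (C1), every $i\in I\triangle I'$ has $|x_i^T\delta|\ge\tau-t$. Apply the upper bound in (C2) to $I\setminus I'$ and to $I'\setminus I$. This gives
$$m(\tau-t)^2\le2KH(m)\|\delta\|^2\le CH(m)^2/n .$$
If $m\log(en/m)>D$, it follows that $(\tau-t)^2\le4C(m/n)\log^2(en/m)$. The right side is bounded for $0<m\le n$, which is a contradiction for large $n$. Hence $H(m)\le2D$, and (A.1) completes the proof. ∎

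### Proof of Proposition 1

Let $g$ be standard normal, and choose $z>0$ with $P(|g|>z)=\epsilon/(1-\epsilon)$. Put $\chi=E[g^2\mid|g|>z]>1$, and define $a>0$ by $4a^2=\epsilon(\chi-1)$.

Give each outlier the predictor $x_i=(0,\dots,0,\phi/a)$ and the response $y_i=\phi+\xi_i$. Since $\beta_p=0$, its shift is $\phi$.

Obtain $b^*$ from $\beta$ by setting its first entry to $0$ and its last entry to $a$. Under $b^*$, the outliers have residuals $\xi_i$, and the clean residuals are independent $N(0,1+2a^2)$. The $k$ largest of $h$ independent $\chi_1^2$ variables sum to $(\epsilon\chi+o_P(1))n$. Retaining all outliers and the best $h-k$ clean cases therefore gives
$$L(b^*)/n\le\epsilon+(1+2a^2)(1-\epsilon-\epsilon\chi)+o_P(1)\le1-\epsilon-2a^2+o_P(1).$$

Now consider the vectors $b\in\mathcal B_0$ with $b_p\le a/2$. W.h.p. every outlier has residual at least $n/4$ under all of them. So either $L(b)\ge n^2/16$, or $L(b)$ is the sum of all the clean squared residuals. In the second case, Lemma A.1 with $v=b-\beta$ gives
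$$L(b)\ge\|\xi\|^2-2\sqrt{KnD}\,\|v\|+n\|v\|^2/K\ge\|\xi\|^2-K^2D=(1-\epsilon-o_P(1))n .$$
Thus, w.h.p., all these vectors have $L(b)>L(b^*)$. ∎

### Proof of Proposition 2

*Reduction.* In each setting we construct a random vector $\beta$, a sample $Z$ of $h$ cases, and one further case $z_0=(x_0,y_0)$ with three properties.

* **(L1)** Given $\beta$, the cases in $Z$ are independent draws from $P_\beta$.
* **(L2)** With probability tending to one, $\beta$ lies in the required class and $|y_0-x_0^T\beta|>\tau$.
* **(L3)** After a uniform shuffle of $(Z,z_0)$, the best rule locates $z_0$ with probability tending to zero.

These properties suffice. Given $\beta$ and $Z$, the contamination draws $z_0$ from its conditional law, and replaces it by $(0,\tau+1)$ if it is not $\tau$-separated. It then shuffles the $h+1$ cases and appends $k-1$ copies of $(0,\tau+1)$. By (L2) and (L3), the success probability of any $\hat M$, averaged over $\beta$, tends to zero. So does its infimum over the class. The contamination is non-adaptive if $z_0$ is independent of $Z$ given $\beta$.

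To verify (L3), we use one observation. Shuffle $h$ independent draws from a law $Q$ with one independent draw from $Q(\cdot\mid E)$. Given the shuffled sample, the special draw is uniformly distributed among the cases that lie in $E$. Even a rule that knows $Q$ and $E$ therefore locates it with probability at most
$$E\Big[\frac1{1+\mathrm{Bin}(h,Q(E))}\Big]\le\frac1{(h+1)Q(E)} .\tag{A.2}$$

Put $t_\eta=(1-\eta/2)t$, so that $hP(N(0,1)>t_\eta)\to\infty$. Let $\xi_0$ be a standard normal conditioned to exceed $t_\eta$, independent of everything else. In the rest of this proof, $X$ and $y$ denote the design and responses of $Z$, and $X_j$ denotes the $j$th column of $X$.

In parts 1–3 we draw $\beta^\circ$ from a prior, and then draw $Z$ from $P_{\beta^\circ}$. We take an independent $x_0\sim N(0,\mathrm{Id}_p)$ and set $y_0=x_0^T\beta^\circ+\xi_0$. Applying (A.2) conditionally on $\beta^\circ$ proves (L3). We then define $\beta$ so that $(\beta,Z)$ has the same law as $(\beta^\circ,Z)$, which proves (L1). For (L2) we use
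$$y_0-x_0^T\beta>t_\eta+x_0^T(\beta^\circ-\beta).\tag{A.3}$$

*Part 1.* Take $\beta=\beta^\circ$ to be any fixed element of $\mathcal B_A$. Then $z_0$ is independent of $Z$, and (A.3) gives (L2).

*Part 2.* Let $S=\{1,\dots,s\}$. Give $\beta^\circ$ independent $N(n,1)$ entries on $S$ and zeros elsewhere, so that it lies in $\mathcal B_A$ w.h.p. The posterior of $\beta_S^\circ$ given $Z$ is $N(\bar\beta,\Sigma)$, where $\Sigma=(X_{\cdot,S}^TX_{\cdot,S}+\mathrm{Id})^{-1}$. Define
$$\beta_S=\bar\beta-\Sigma^{1/2}x_{0,S},\qquad\beta_{S^c}=0 .$$
Since $x_0$ is independent of $Z$, this is a draw from the posterior. So $(\beta,Z)$ has the required law. Moreover,
$$x_0^T(\beta^\circ-\beta)=x_{0,S}^T(\beta_S^\circ-\bar\beta)+x_{0,S}^T\Sigma^{1/2}x_{0,S}.$$

By (F1), all eigenvalues of $\Sigma$ are $(1+o_P(1))/h$. Given $X$, the first term has second moment $\operatorname{tr}\Sigma=o_P(1)$. Since $\|x_{0,S}\|^2=s+O_P(\sqrt s)$, the second term is $(1+o_P(1))s/\sqrt h+o_P(1)$. Now (A.3) gives (L2).

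*Part 3.* Let $q=\lfloor p/s\rfloor$ and $\mu=\sqrt{(\log q)/h}$. Then $q\to\infty$ and $\mu\to0$. Take disjoint blocks $B_1,\dots,B_s$ of $q$ features each. Under the prior, each block contains one active feature, chosen uniformly and independently, with coefficient $\mu$.

Starting from $\beta^\circ$, we update the blocks in turn by a slice sampling step (Neal 2003). Just before block $l$ is updated, let $j_*$ be its active feature. Let $u$ be $y$ minus the current contributions of all other blocks. Given $Z$ and the other blocks, the posterior weight of $j\in B_l$ is proportional to
$$w_j=\exp(\mu\Lambda_j),\qquad\Lambda_j=X_j^Tu-\mu\|X_j\|^2/2 .$$
Draw an independent uniform $U_l\in(0,1)$, and put $\mathcal J_l=\{j\in B_l:w_j\ge U_lw_{j_*}\}$. Replace $j_*$ by the element of $\mathcal J_l$ at which $x_{0j}$ is smallest. Let $\beta$ be the vector obtained after all $s$ updates.

The block $x_{0,B_l}$ is independent of $Z$, of $U_l$ and of the current vector. Given these, the new index is therefore uniform on $\mathcal J_l$. On the other hand, if $j_*$ has its posterior law, then $(j_*,U_lw_{j_*})$ is uniform on $\{(j,z):0<z\le w_j\}$. So $j_*$ is also uniform on $\mathcal J_l$ given the level $U_lw_{j_*}$. By induction, each update preserves the joint law of the current vector and $Z$.

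The construction gives
$$x_0^T(\beta^\circ-\beta)=\mu\sum_{l=1}^s\gamma_l,\qquad\gamma_l=x_{0j_*}-\min_{j\in\mathcal J_l}x_{0j}\ge0 .$$
By the invariance just proved, at each step $u=\mu X_{j_*}+\xi$, with $\xi$ standard normal and independent of $(X,j_*)$. In particular, all the $\gamma_l$ have the same law.

We next bound $|\mathcal J_l|$ from below. We have $\|u\|=(1+o_P(1))\sqrt h$ and
$$\Lambda_{j_*}=\mu\|X_{j_*}\|^2/2+X_{j_*}^T\xi=(\tfrac12+o_P(1))\sqrt{h\log q}.$$
For $j\in B_l\setminus\{j_*\}$, put $g_j=X_j^Tu/\|u\|$. Given $(j_*,X_{j_*},\xi)$, the variables $g_j\sim N(0,1)$ and $\|X_j\|^2-g_j^2\sim\chi^2_{h-1}$ are all independent. Fix $\alpha\in(0,1/4)$, and consider the event
$$(1+\alpha)\sqrt{\log q}\le g_j\le2\sqrt{\log q},\qquad\|X_j\|^2-g_j^2\le h .$$
It has probability $q^{-(1+\alpha)^2/2+o(1)}$. Every $j$ for which it occurs satisfies
$$\Lambda_j\ge(1+\alpha)\sqrt{\log q}\,\|u\|-\mu h/2-2\mu\log q=(\tfrac12+\alpha+o_P(1))\sqrt{h\log q}.$$
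W.h.p. all these indices therefore belong to $\mathcal J_l$. Their number is binomial with mean $q^{1-(1+\alpha)^2/2+o(1)}\to\infty$. Since $\alpha$ is arbitrary, $\log|\mathcal J_l|\ge(\frac12-o_P(1))\log q$.

The minimum of $m$ independent standard normals is $-(1+o_P(1))\sqrt{2\log m}$, and $x_{0j_*}=O_P(1)$. Thus $\gamma_l\ge(1-o_P(1))\sqrt{\log q}$. Since $\gamma_l\ge0$, bounded convergence gives $E(1-\gamma_l/\sqrt{\log q})_+\to0$. Markov's inequality, applied to the average over $l$, then yields
$$\mu\sum_l\gamma_l\ge(1-o_P(1))\frac{s\log q}{\sqrt h}.$$
As $\log q\sim\log(p/s)$, (A.3) gives (L2).

*Part 4.* Keep the same blocks. Put
$$\alpha=\eta/4,\qquad\nu=\sqrt{(1-\alpha)\log q},\qquad\mu=\nu/\sqrt h .$$
Choose $j_l$ uniformly in $B_l$, independently over $l$, and let $S=\{j_1,\dots,j_s\}$. Set $\beta=\mu\mathbf 1_S$ and draw $Z$ from $P_\beta$, so that (L1) holds. Let $v=1+s\mu^2$, which tends to one. With an independent $g\sim N(0,\mathrm{Id}_p)$, define
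$$x_0=g-\nu\mathbf 1_S,\qquad y_0=\sqrt v\,\xi_0 .$$
Given $\beta$, this case is independent of $Z$. Property (L2) holds because
$$y_0-x_0^T\beta\ge t_\eta-g^T\beta+s\mu\nu=t_\eta-o_P(1)+(1-\alpha)\frac{s\log q}{\sqrt h}.$$

It remains to prove (L3). The argument is related to lower bounds for sparse detection (Ingster et al. 2010). Let $Q_0$ be the law of $(Z,z_0)$. Let $Q_l$ be its law after the predictors in blocks $1,\dots,l$ are replaced, in all $h+1$ cases, by fresh standard normals. The responses are left unchanged.

Under $Q_s$, bound (A.2) applies with $Q=N(0,\mathrm{Id}_p)\otimes N(0,v)$ and $E=\{y>\sqrt v\,t_\eta\}$. It is therefore enough to show that $\mathrm{TV}(Q_0,Q_s)\to0$.

Fix $l$ and put $u=\xi+\mu X_{j_l}$, so that $y=u+\mu\sum_{l'\ne l}X_{j_{l'}}$. Consider the pair formed by $u$ and block $l$ of all $h+1$ cases. It is independent of the other predictors, the other indices $j_{l'}$, and $y_0$. Hence $Q_{l-1}$ and $Q_l$ are the images, under one Markov kernel, of two laws for this pair. The first is its actual law. The second is the null law, under which the block is standard normal and independent of $u$.

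The likelihood ratio of these two laws is $\bar\ell=q^{-1}\sum_{j\in B_l}\ell_j$, where
$$\ell_j=\exp(-\nu x_{0j}-\nu^2/2)\prod_{i=1}^h\psi\big(x_{ij},\,u_i/\sqrt{1+\mu^2}\big).$$
Here $\psi$ is the standard bivariate normal density with correlation $\rho=\mu/\sqrt{1+\mu^2}$, divided by the product of its marginals. Under the null law and given $u$, the $\ell_j$ are independent with mean one. Gaussian integration gives
$$E\ell_j^{1+\alpha}=e^{\alpha(1+\alpha)\nu^2/2}\big[(1-\rho^2)^\alpha(1-\alpha^2\rho^2)\big]^{-h/2}=q^{\alpha(1-\alpha^2)+o(1)},$$
where we used $\rho\to0$ and $h\rho^2\sim\nu^2$.

Apply (F3) conditionally on $u$, and use $|\ell_j-1|\le\max(\ell_j,1)$. This yields
$$E|\bar\ell-1|^{1+\alpha}\le4q^{-\alpha}E\ell_j^{1+\alpha}=q^{-\alpha^3+o(1)} .$$
Summing over the blocks gives $\mathrm{TV}(Q_0,Q_s)\le s\,q^{-\alpha^3/(1+\alpha)+o(1)}$. This tends to zero because $s=q^{o(1)}$. ∎

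### Proof of Proposition 3

By Lemma A.1, w.h.p. $\beta$ is feasible, with $I=G$ and $\hat b=\hat\beta_0$. By (S1), $\hat\beta_0$ then has the support and signs of $\beta$. It suffices to prove a deterministic statement: for large $n$, any two feasible vectors have $I=I'$ and $\hat b=\hat b'$.

Put $\hat\delta=\hat b'-\hat b$. Since $\tau-t\ge\eta t$, Lemma A.2 gives $H(m)\le2D$.

*Step 1: the refits are close.* For $j\in S\triangle S'$, (S1) gives
$$|\hat\delta_j|\ge(A_0-K)\lambda=4K^2\lambda.\tag{A.4}$$
The normal equations give $X_{I,S}^T\hat r_I=0$. Hence, by (S1) and (A.4),
$$|\hat r_I^TX_I\hat\delta|\le Kn\lambda\|\hat\delta_{S'\setminus S}\|_1\le\frac n{4K}\|\hat\delta\|^2 .$$
By (C2) and (S1), removing the cases in $I\setminus J$ changes this inner product by at most $t\sqrt m\sqrt{2KD}\,\|\hat\delta\|$. The same bounds hold for $b'$. Since $X_J\hat\delta=\hat r_J-\hat r'_J$, we obtain
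$$\frac nK\|\hat\delta\|^2\le\|X_J\hat\delta\|^2\le\frac n{2K}\|\hat\delta\|^2+2t\sqrt{2KDm}\,\|\hat\delta\| .$$
Therefore
$$\|\hat\delta\|^2\le CDmt^2/n^2.\tag{A.5}$$

*Step 2: every disputed case needs a large difference.* We claim that there is a sparse $w$ with $\|w\|\le2\|\hat\delta\|$ such that
$$|x_i^Tw|\ge\eta t/2\qquad\text{for every }i\in I\setminus I'.\tag{A.6}$$
For such an $i$, we have $|r_i'|>\tau$, $|\hat r_i|\le t$, and
$$r'_i=\hat r_i-x_i^T\hat\delta+x_i^T(\hat b'-b').\tag{A.7}$$

For Program 0, take $w=\hat\delta$. Since $i\in I$, (C2) with $T=\{i\}$ gives $\|x_{i,S'}\|\le\sqrt{2KD}$. Since $i\notin I'$, (S2) for $b'$ bounds the last term of (A.7) by $Ct\sqrt{D/n}=o(t)$. As $\tau\ge(1+\eta)t$, (A.6) follows.

For Program 1, take $w=\hat\delta-(\hat b'-b')_{S'\setminus S}$, where the restriction is padded with zeros. For $j\in S'\setminus S$, (S1) and (A.4) give $|\hat b_j'-b_j'|\le K\lambda\le|\hat\delta_j|$. So $\|w\|\le2\|\hat\delta\|$. Equation (A.7) becomes
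$$r_i'=\hat r_i-x_i^Tw+x_{i,S\cap S'}^T(\hat b'-b')_{S\cap S'} .$$
By (C4) for $b$ and (S3) for $b'$, the last term has absolute value at most
$$\frac{\omega^2}{\sqrt h-\omega}=(1+o(1))\frac s{\sqrt h}+o(t).$$
As $\tau\ge(1+\eta)(t+s/\sqrt h)$, (A.6) follows again.

*Step 3: no case is disputed.* Square (A.6) and sum over $I\setminus I'$. By (C2) and (A.5),
$$|I\setminus I'|\,\eta^2t^2/4\le2KD\|w\|^2\le C(D/n)^2mt^2 .$$
Exchange the roles of $b$ and $b'$, and add the two inequalities. This gives $m\le C\eta^{-2}(D/n)^2m$. Since $D=o(n)$, we must have $m=0$ for large $n$. Then (A.5) gives $\hat b=\hat b'$. ∎

### Proof of Proposition 4

By Lemma A.1, it suffices to show that any two feasible vectors have $I=I'$ for large $n$. Lemma A.2 gives $H(m)\le2D$ and $\|\delta\|\le C\sqrt{D/n}$.

Put $V=S'\setminus S$, and start from the identity
$$X_{J,V}^TX_J\delta=X_{J,V}^Tr_J-X_{J,V}^Tr_J' .$$
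We approximate its three terms in Euclidean norm.

* By (W1) with $U=S\cup S'$, and by (C2), the left side differs from $|I|\delta_V$ by at most $(K\sqrt{nD}+2KD)\|\delta\|\le CD$.
* By (C2) and (C3), $X_{J,V}^Tr_J$ differs from $X_{I,V}^Tr_I$ by at most $2KD$.
* Likewise, $X_{J,V}^Tr'_J$ differs from $X_{I',V}^Tr'_{I'}$ by at most $2KD$. Since $V\subseteq S'$, (W1) bounds the norm of the latter by $\sqrt{2n}\,\omega$.

Hence
$$\delta_V=X_{I,V}^Tr_I/|I|+\zeta,\qquad\|\zeta\|\le C(D/n+\omega/\sqrt n).$$

Let $i\in I$. By (C4) and (C2), $\|x_{i,S}\|\le\omega$ and $\|x_{i,V}\|\le\sqrt{2KD}$. Split $x_i^T\delta$ over $S$ and $V$, and apply (W2). This gives
$$|x_i^T\delta|\le C\omega\sqrt{\frac Dn}+C\frac{D^{3/2}}n+(1+n^{-1/4})\frac{(\sqrt s+\sqrt{d+2\log n})^2}{\sqrt h}.$$

Since $p/s\to\infty$, we have $s=o(d)$ and $d\sim s\log(p/s)$. Together with $D=o(n)$, this shows that the first two terms are $o(d/\sqrt n+t)$. The third is at most $(1+o(1))d/\sqrt h+o(1)$. Therefore
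$$|r_i'|\le t+|x_i^T\delta|\le(1+o(1))\tau_2<\tau .$$
By (C1) for $b'$, it follows that $i\in I'$. So $I\subseteq I'$, and symmetry gives $I=I'$. ∎

### Proof of Proposition 5

W.h.p. $\|\xi\|^2\le2n$, so $\beta\in\mathcal P$. For any $b\in\mathcal P$, the $h$ cases counted in $L(b)$ include a set $T$ of at least $(1-2\epsilon)n$ clean cases. On this set, $\|X_T(b-\beta)\|\le2\sqrt{2n}$. Lemma A.1 then gives, w.h.p.,
$$\|b-\beta\|\le\sqrt{8K}\qquad\text{for every }b\in\mathcal P.\tag{A.8}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Consider a clean case, and condition on a predictor with $|x_i^T(b-\beta)|=u$. The expected contribution of this case to $\Psi(\beta,b)$ is $f(u)$. Here $f(u)=0$ for $u>2\kappa$, and otherwise
$$f(u)=\int_0^{\kappa-u/2}\big[\varphi(u/2-z)-\varphi(u/2+z)\big]\,dz=2\Phi(u/2)-\Phi(u-\kappa)-\Phi(\kappa).$$
The integrand is non-negative, $f(0)=0$, and $f'(0)=\varphi(0)-\varphi(\kappa)>0$. So $f\ge0$, and $f(u)\ge c_0u$ on some interval $[0,u_0]$, with $c_0,u_0>0$.

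Put $F(\rho)=Ef(\rho|g|)$, where $g$ is standard normal. Then $F\ge0$. For $0\le\rho\le\sqrt{8K}$,
$$F(\rho)\ge c_0\rho\,E\big[|g|\,\mathbb 1\{|g|\le u_0/\sqrt{8K}\}\big]=c\rho,\tag{A.9}$$
where $c=c(\epsilon,\kappa)>0$.

The sets of cases that contribute $+1$ or $-1$ to $\Psi(\beta,b)$ are of the form covered by (F2). At most $n_\kappa$ outliers contribute, whatever $b$ is. By (F2) and Markov's inequality, with probability at least $1-\alpha/2$,
$$\sup_{b\in\mathcal B_0}\big|\Psi(\beta,b)-NF(\|b-\beta\|)\big|\le R:=C\alpha^{-1}\sqrt{nd}+n_\kappa .$$

On this event, $\Psi(b,\beta)=-\Psi(\beta,b)\le R$ for every $b\in\mathcal B_0$. The definition of $\tilde\beta$ gives
$$\Psi(\beta,\tilde\beta)\le\max_{b\in\mathcal P}\Psi(b,\tilde\beta)\le\max_{b\in\mathcal P}\Psi(b,\beta)\le R .$$
Hence $NF(\|\tilde\beta-\beta\|)\le2R$. Since $N\ge n/2$, (A.8) and (A.9) give $\|\tilde\beta-\beta\|\le4R/(cn)$. ∎
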